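\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pref}{\pi_{\rm ref}}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\artanh}{artanh}

\title{Polynomial-Time Exploration for Nash Preference Optimization:\\ A Sharp Realizability Threshold}
\author{Claude}
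\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash learning from human feedback (NLHF) aligns a language model with possibly cyclic preferences by learning the equilibrium of a game with KL penalty $\beta$. When the reference model has poor coverage, the known ways to avoid a cost exponential in $1/\beta$ need a correct preference model or a policy class closed under mirror descent. They also explore by optimizing over all responses or all policies. We show that none of this is needed. Suppose that an autoregressive policy class has next-token logits of small eluder dimension and contains the equilibria at $K$ evenly spaced inverse penalties, the last being $1/\beta$. We prove that the query complexity of NLHF is then
\[
\exp\Big(\Theta\big(\min\{1/(K\beta^2),\,1/\beta\}\big)\Big)
\]
up to polynomial factors. Representing the target equilibrium alone is therefore not enough, whereas about $\beta^{-2}$ equilibria are. The upper bound is attained by Annealed Nash Preference Optimization (ANPO), which uses only sampling, comparisons and least squares. For a linear softmax head and $K=\lceil\beta^{-2}\rceil$, ANPO runs in polynomial time and reaches duality gap $\varepsilon$ against all policies. Its query count has the optimal $1/\varepsilon$ dependence, up to logarithms.
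\end{abstract}

\section{Introduction}\label{sec:intro}

Pairwise comparisons are a principal training signal for aligning large language models (LLMs). Reinforcement learning from human feedback (RLHF) summarizes them by a scalar reward, usually through the Bradley--Terry (BT) model \citep{christiano}. A population of annotators can, however, have cyclic preferences that no reward explains. \emph{Nash learning from human feedback} (NLHF) lets two policies compete for the annotators' preference, charges each $\beta$ times its KL divergence from a reference model, and takes the equilibrium as the target \citep{munos}.

For small $\beta$, the equilibrium may favor responses of reference probability $e^{-\Omega(1/\beta)}$. \citet{nan} show that on-policy iterative NLHF \citep{inpo} can miss such responses for exponentially long, and they give two algorithms that do not. ENPO assumes that the policy class is closed under mirror-descent updates, and selects an explorer by maximizing a ratio over pairs of policies. BENPO assumes a correct preference model, calls a minimax oracle, and maximizes a bonus over all responses. Neither is known to run in polynomial time, even if only the last layer of an autoregressive model is trained. For such models the ENPO regret bound can also remain vacuous for exponentially many rounds (Proposition~\ref{prop:sec}). The variant that they run on LLMs has no guarantee.

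With scalar rewards much more is known. It suffices that a class of low complexity contain the optimal policy \citep{xpo}, and for an autoregressive linear head this gives a polynomial-time algorithm \citep{fmr}. We ask the corresponding question for games: \emph{what must a policy class represent for the Nash policy to be learnable in polynomial time, with no coverage and no model of the preferences?}

The difficulty is a circularity. To score a response one needs opponents drawn from the equilibrium, and to find the equilibrium one needs the scores. Lowering the penalty gradually seems to break the circle. But extrapolating from labeled prefixes to new ones magnifies errors, and if each fitted policy is the opponent of the next, these magnifications multiply. We use the previous policy only as a \emph{proposal distribution}. Fresh comparisons on one prompt turn it into an opponent of any desired accuracy, so its error is not passed on.

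\textbf{Contributions.} We answer the question with matching upper and lower bounds. Call the equilibria at inverse penalties $k/(K\beta)$, $k=1,\dots,K$, the \emph{checkpoints}, and put
\begin{equation}\label{eq:Gamma}
\Gamma:=\min\Big\{\frac1{K\beta^2},\ \frac1\beta\Big\}.
\end{equation}
\begin{enumerate}
\item If the class contains the checkpoints and its next-token logits have eluder dimension $d$, then \emph{Annealed Nash Preference Optimization} (ANPO) reaches duality gap $\varepsilon$ with $e^{O(\Gamma)}\,\widetilde O(\poly(K,d,H,1/\beta)/\varepsilon)$ comparisons, where $H$ is the response length (Theorem~\ref{thm:upper}). For a linear head and $K=\lceil\beta^{-2}\rceil$, the entire algorithm takes polynomial time (Corollary~\ref{cor:linear}). To our knowledge, this is the first polynomial-time guarantee for NLHF with autoregressive policies that needs neither coverage nor a preference model.
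\item Every algorithm needs $e^{\Omega(\Gamma)}$ comparisons once $\Gamma$ exceeds a constant multiple of $\log(1/\beta)$, whatever its running time (Theorem~\ref{thm:lower}). Efficient exploration thus becomes possible at $K\asymp\beta^{-2}/\log(1/\beta)$. For $K=1$, the lower bound holds already for product distributions and a constant gap (Proposition~\ref{prop:endpoint}). This separates NLHF from RLHF exponentially.
\end{enumerate}

\textbf{Related work.} Two lines of work are closest to ours; Appendix~\ref{app:related} gives the sources of our techniques. In NLHF, the online methods of \citet{ye}, \citet{wu}, \citet{nayak} and \citet{lee} estimate a payoff model and solve the estimated game. The last three obtain logarithmic regret. Offline guarantees rest on coverage of the data \citep{chipo,zcj}. \citet{hosseini} solve a game among samples of the reference model at inference time, with bounds that scale with a coverage coefficient over all policies. ENPO is the closest policy-based result.

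For scalar rewards, \citet{fmr} began the study of the computational cost of exploration with language models. Their multi-turn algorithm replaces sequence-level coverage by token-level coverage when the optimal policy is an autoregressive linear softmax. Our search over prefixes follows their approach. Their reward is fixed and can be queried directly. Ours is defined by an unknown equilibrium, and the lower bounds show that this changes what is learnable.

\section{Preliminaries and technical background}\label{sec:prelim}

\paragraph{The preference game.}
Prompts $x$ are drawn from a distribution $\rho$. A response $y\in\V^H$ has $H$ tokens from a finite vocabulary $\V$. A \emph{prefix} $s$ is a prompt followed by fewer than $H$ tokens, and $sa$ is $s$ followed by the token $a$. All policies are restricted to the tokens that the reference policy $\pref$ permits at each prefix.

A \emph{query} $(x,y,y')$ returns an independent Bernoulli variable with mean $P^\star(y\succ y'\mid x)$. We write $A(y,y'\mid x):=P^\star(y\succ y'\mid x)-\frac12$ and assume $A(y,y'\mid x)=-A(y',y\mid x)$. We extend $A$ bilinearly to measures and often omit $x$. The game and its duality gap are
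\begin{align*}
J_\beta(\pi_1,\pi_2)&:=P^\star(\pi_1\succ\pi_2)-\beta\KL(\pi_1\|\pref)+\beta\KL(\pi_2\|\pref),\\
\gap(\pi)&:=\max_{\pi_1}J_\beta(\pi_1,\pi)-\min_{\pi_2}J_\beta(\pi,\pi_2),
\end{align*}
with all terms averaged over $x\sim\rho$. Here $\pi_1,\pi_2$ range over \emph{all} policies, so this gap dominates the gap relative to any class.

Throughout, $0<\beta\le1/2$ and $W:=1/\beta$. For $\omega\in[0,W]$, the equilibrium with inverse penalty $\omega$ is the unique solution of
\begin{equation}\label{eq:fixed}
\pi^\omega(y\mid x)\propto\pref(y\mid x)\exp\big(\omega A(y,\pi^\omega\mid x)\big);
\end{equation}
see Appendix~\ref{app:setup}. Thus $\pi^0=\pref$, and the target is $\pi^\star=\pi^W$.

\paragraph{Token-level function approximation.}
Fix one permitted token $o$ at each prefix. The \emph{logit function} of a policy $\pi$ is
\[
f^\pi(s,a):=\log\frac{\pi(a\mid s)}{\pref(a\mid s)}-\log\frac{\pi(o\mid s)}{\pref(o\mid s)} .
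\]
The learner has a class $\F$ of functions of $z=(s,a)$, with values in $[-B,B]$ for some $B\ge1$ and with $f(s,o)=0$. Its policy class is $\Pi=\{\pi_f:f\in\F\}$, where $\pi_f(a\mid s)\propto\pref(a\mid s)e^{f(s,a)}$.

We use a ratio form of the eluder dimension of \citet{russo}. A sequence $z_1,\dots,z_n$ is \emph{$\alpha$-independent} if for each $i$ there are $f,g\in\F$ with
\begin{equation}\label{eq:eluder}
\big(f(z_i)-g(z_i)\big)^2\ \ge\ \alpha^2+\sum_{j<i}\big(f(z_j)-g(z_j)\big)^2 .
\end{equation}
Let $\dim(\F,\alpha)$ be the largest length of such a sequence. The main example is a \emph{linear head}: $f=\langle\theta,\phi(\cdot)\rangle$, with known features $\phi(z)\in\mathbb R^{d_0}$, $\|\phi(z)\|_2\le1$ and $\|\theta\|_2\le B$. In this case $\dim(\F,\alpha)=O(d_0\log(2+B/\alpha))$ by Lemma~\ref{lem:linear}.

\paragraph{Online access.}
The learner can draw prompts, read the next-token probabilities of $\pref$, and make queries. As in ENPO, it may query the same prompt repeatedly. It accesses $\F$ through a deterministic \emph{least-squares oracle}. Given weighted examples and a tolerance, the oracle returns an $f\in\F$ whose loss is within that tolerance of the infimum. Running times count arithmetic operations and evaluations of $\pref$ and of features or fitted functions.

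\section{Annealed Nash preference optimization (ANPO) and its efficiency}\label{sec:upper}

\subsection{Representing the equilibrium is not enough}

The direct analogue of the standard RLHF assumption is $\pi^\star\in\Pi$. It does not permit efficient exploration, even for the simplest autoregressive class.

\begin{proposition}\label{prop:endpoint}
Let $H\ge45$ and $\beta=1/(16H)$. Take one prompt, $\V=\{\pm1\}$, a uniform $\pref$, and the linear head of dimension $H$ whose logits depend only on the position, with $B=2\sqrt H$. For every learner that makes at most $\frac18e^{1/(128\beta)}$ queries, there is a game with $\pi^\star\in\Pi$ on which its output has gap at least $1/50$ with probability at least $1/2$.
\end{proposition}

The proof is in Appendix~\ref{app:endpoint}. The win rate against $\pi^\star$ is linear in the response, but it can be observed only by a learner that already has a typical sample of $\pi^\star$. We therefore ask the class to represent some intermediate equilibria as well.

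\begin{assumption}[$K$ checkpoints, error $\zeta$]\label{ass:main}
Let $\omega_k:=kW/K$, and let $f_k^\star$ be the logit function of $\pi^{\omega_k}$. For each $k=1,\dots,K$ there is $f_k^\circ\in\F$ with $\sup_z|f_k^\circ(z)-f_k^\star(z)|\le\zeta$.
\end{assumption}

This assumption concerns $K$ fixed policies. Unlike a closure condition, it survives any enlargement of $\F$. It also excludes no game, since every game satisfies it with a suitable linear head of dimension $K$.

For a concrete example, take one prompt and a known automaton with $S$ states that reads the response. Suppose that $\pref$ depends on a prefix through its state and length, and that $P^\star$ is an arbitrary preference between final states. All logits $f_k^\star$ then depend only on the state, the length and the token. The assumption holds for every $K$, with $\zeta=0$ and $d_0=SH|\V|$. This example includes cyclic preferences, and combination locks whose best response has reference probability $2^{-H}$.

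\subsection{Annealed Nash preference optimization (ANPO)}

For each checkpoint $k$, ANPO keeps a small dataset $D_k$ of pairs $z$ labeled with estimates of $f_k^\star(z)$. Let $L_k(f):=\sum_{(z,v)\in D_k}(f(z)-v)^2$. Let $\hat f_k$ be the oracle's minimizer of $L_k$, and put $\hat\pi_k:=\pi_{\hat f_k}$ and $\hat\pi_0:=\pref$. Stage $k$ has an accuracy parameter $\alpha_k$ and calls the oracle with tolerance $\alpha_k^2$. The algorithm has three components.

\emph{(i) Uncertainty test.} To test a pair $z$, we add one artificial example and check whether the prediction moves. For $\sigma=\pm1$, let $g_\sigma$ be the oracle's minimizer of
\begin{equation}\label{eq:test}
L_k(f)+\frac{\alpha_k}{B}\big(f(z)-2\sigma B\big)^2 .
\end{equation}
The pair $z$ is \emph{$k$-uncertain} if $|g_\sigma(z)-\hat f_k(z)|\ge13\alpha_k$ for some $\sigma$. A prefix $s$ is \emph{$k$-certified} if no pair $(s,a)$ is $k$-uncertain. Every prefix is $0$-certified.

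\emph{(ii) Self-play on one prompt.} To build an opponent close to $\pi^{\omega_k}(\cdot\mid x)$, we start from $\mu=\hat\pi_{k-1}(\cdot\mid x)$ and the zero measure $\nu_0$. With $\gamma_t:=(1-\eta)^t$, we iterate
\begin{equation}\label{eq:selfplay}
b_t(y)\propto\mu(y)^{\gamma_t}\,\pref(y)^{1-\gamma_t}\,e^{\omega_kA(y,\nu_t)},\qquad y_t\sim b_t,\qquad \nu_{t+1}=(1-\eta)\nu_t+\eta\,\delta_{y_t}.
\end{equation}
This is mirror descent with a sampled opponent. The iterates $b_t$ need not belong to $\Pi$ and are never fitted. We sample from them by rejection from $\mu$, using comparisons (Algorithm~\ref{alg:sample}).

\emph{(iii) Labeling.} For a measure $\nu$ of mass $|\nu|\le1$, define an unbiased estimate $Z_\nu(y)$ of $A(y,\nu)$ as follows. With probability $|\nu|$, compare $y$ with a draw from $\nu/|\nu|$ and return the outcome minus $\frac12$. Otherwise return $0$. Given completions $y^1,\dots,y^n$ of $s'$ drawn from $\hat\pi_k$, set
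\begin{equation}\label{eq:value}
\widehat V(s'):=\frac1n\sum_{i=1}^n\Big(\omega_kZ_\nu(y^i)-\log\frac{\hat\pi_k(y^i\mid s')}{\pref(y^i\mid s')}\Big).
\end{equation}
The label of $(s,a)$ is $\widehat V(sa)-\widehat V(so)$.

Algorithm~\ref{alg:anpo} generates all the text needed for a label before making any query. If that text meets an uncertified prefix, the algorithm turns to that prefix instead.

\begin{algorithm}[t]
\caption{Annealed Nash Preference Optimization (ANPO)}\label{alg:anpo}
\KwIn{$\F$, $\pref$, $K$, and the parameters in Appendix~\ref{app:params}}
Set $D_1,\dots,D_K\gets\varnothing$\;
\While{true}{
Fit $\hat\pi_1,\dots,\hat\pi_K$\;
\textbf{Check.} Draw $M$ prompts, and one response to each from $\hat\pi_K$. If all their prefixes are $K$-certified, \textbf{return} $\hat\pi_K$. Otherwise set $k\gets K$ and pick a $K$-uncertain pair $(s,a)$ at one of these prefixes\;
\textbf{Search.} From $\hat\pi_k$, draw $n_k$ completions of $sa$ and $n_k$ of $so$. From $\hat\pi_{k-1}$, draw $T_k(R+1)$ responses to the prompt of $s$\;
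\uIf{a completion has a prefix longer than $s$ that is not $k$-certified}{
move $(s,a)$ to a $k$-uncertain pair there, and repeat \textbf{Search}\;}
\ElseIf{a response from $\hat\pi_{k-1}$ has a prefix that is not $(k-1)$-certified}{
move $(s,a)$ to a $(k-1)$-uncertain pair there, set $k\gets k-1$, and repeat \textbf{Search}\;}
\textbf{Label.} Run \eqref{eq:selfplay} for $T_k$ steps with $\eta=\eta_k$, giving each call of Algorithm~\ref{alg:sample} its own $R+1$ of the drawn responses. With $\nu=\nu_{T_k}$ in \eqref{eq:value}, add $\big((s,a),\widehat V(sa)-\widehat V(so)\big)$ to $D_k$\;
}
\end{algorithm}

\subsection{Efficiency guarantee of ANPO}

\begin{theorem}\label{thm:upper}
Let $\varepsilon,\delta\in(0,1)$, let $d\ge1$ be an integer, and put
\[
\alpha:=\min\Big\{\frac{\beta}{10^4H\sqrt d},\ \frac1{41}\sqrt{\frac{\beta\varepsilon}H}\Big\}.
\]
Suppose that $\dim(\F,\alpha)\le d$ and that Assumption~\ref{ass:main} holds with $\zeta\le\alpha/(2\sqrt d)$. With probability at least $1-\delta$, ANPO returns $\hat\pi\in\Pi$ with $\gap(\hat\pi)\le\varepsilon$ after
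\[
O\bigg(e^{8\Gamma}\Big(\frac{d^2H^2}{\beta^7\varepsilon}+\frac{Kd^3H^3}{\beta^8}\Big)\log^4\frac{KdH|\V|}{\beta\varepsilon\delta}\bigg)
\]
queries. On the same event, its running time and its number of oracle calls are at most $e^{8\Gamma}\poly(K,d,H,|\V|,B,1/\beta,1/\varepsilon,\log(1/\delta))$. Each call has at most $d+1$ examples.
\end{theorem}

For $K\ge\beta^{-2}$ we have $\Gamma\le1$, and the exponential factor is a constant.

\begin{corollary}\label{cor:linear}
Let $\F$ be a linear head of dimension $d_0$ that satisfies Assumption~\ref{ass:main} with $K=\lceil\beta^{-2}\rceil$ and $\zeta=0$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*)]
\item ANPO finds $\hat\pi\in\Pi$ with $\gap(\hat\pi)\le\varepsilon$ in time $\poly(d_0,H,|\V|,B,1/\beta,1/\varepsilon,\log(1/\delta))$, with no optimization oracle. It makes $\widetilde O(d_0^2H^2\beta^{-7}\varepsilon^{-1}+d_0^3H^3\beta^{-10})$ queries.
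\item If every permitted token has reference probability at least $p_0$ and $2\beta H\log(1/p_0)\le\varepsilon$, then $P^\star(\pi\succ\hat\pi)\le\frac12+\varepsilon$ for every policy $\pi$.
\item Count each query as one round. Restarting ANPO gives policies $\pi_1,\dots,\pi_\tau$ with $\sum_{t\le\tau}\gap(\pi_t)=\widetilde O(d_0^3H^3\beta^{-10})$, which is polylogarithmic in the horizon $\tau$.
\item Let an adaptive adversary present $J$ prompts one at a time. ANPO can return, for each of them, a policy whose gap at that prompt is at most $\varepsilon$. The total number of queries obeys the bound in (i), with $\delta/J$ in place of $\delta$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:upper}.

\paragraph{Discussion.}
No coverage coefficient appears, and the preferences need not belong to any known class. The output is an ordinary member of $\Pi$ and needs no extra computation at inference time. ENPO's guarantee uses about $\varepsilon^{-2}$ rounds with $O(t^3)$ queries in round $t$, hence about $\varepsilon^{-8}$ queries. ANPO has the $1/\varepsilon$ rate of BENPO without a preference model or a minimax oracle.

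This dependence on $\varepsilon$ cannot be improved. With two responses and a uniform reference, the log-odds of $\pi^\star$ equal $A(y,y')/\beta$. For small $\varepsilon/\beta$, Lemma~\ref{lem:gap} shows that reaching gap $\varepsilon$ distinguishes the cases $A(y,y')=\pm3\sqrt{\beta\varepsilon}$, which takes $\Omega(1/(\beta\varepsilon))$ queries.

The exponents of $d$, $H$ and $1/\beta$ are not optimized, and BENPO's dependence on $1/\beta$ is much better where it applies. Also, at a fixed $\beta$, Assumption~\ref{ass:main} and closure under mirror descent are different conditions. We do not claim that either implies the other.

\section{A matching lower bound and the realizability threshold}\label{sec:lower}

The factor $e^{O(\Gamma)}$ enters our analysis through rejection sampling between neighboring checkpoints. No algorithm can avoid it.

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,C_0>0$ with the following property. Let $\beta$ and $K$ satisfy $\Gamma\ge C_0\log(1/\beta)$. There is a family of single-prompt games with $H=4$ and $\log|\V|\le\Gamma$, sharing a reference policy and a linear head with $d_0=O(\beta^{-4})$ and $B=1/\beta$, such that:
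\begin{enumerate}[label=(\roman*)]
\item Every game satisfies Assumption~\ref{ass:main} with $\zeta\le e^{-c_0\Gamma}$, and satisfies the hypotheses of Theorem~\ref{thm:upper} for $\varepsilon=\beta^5$ and some $d=O(\beta^{-4}\log(1/\beta))$.
\item For every learner that makes at most $e^{c_0\Gamma}$ queries, there is a game in the family on which its output has gap greater than $\beta^5$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The learner may query arbitrary responses, use unlimited computation, and output any policy.

\paragraph{Discussion.}
Consider instances where $K$, $d$, $H$, $\log|\V|$ and $1/\varepsilon$ are bounded by a sufficiently large fixed power of $1/\beta$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, their worst-case query complexity is $e^{\Theta(\Gamma)}$ up to polynomial factors. As $\beta\to0$, it is polynomial if and only if $K=\Omega(\beta^{-2}/\log(1/\beta))$.

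The scale $\beta^{-2}$ is specific to games. For a fixed bounded reward, increasing the inverse penalty by $g$ changes log-probabilities by $O(g)$. In a game the opponent also moves, by up to about $g$ in total variation, and this can change log-probabilities by about $g/\beta$. Our construction uses this amplification to let a hidden response enter the equilibrium between the last two checkpoints.

\section{Conclusion}

Under general preferences, efficient exploration depends on how finely the policy class represents the equilibria between the reference model and the target. About $\beta^{-2}$ evenly spaced equilibria suffice, and substantially fewer do not. Above this threshold, sampling, comparisons and least squares find the Nash policy, in polynomial time for a linear head. Our results are theoretical. The polynomial factors are too large for direct use, and nonlinear networks can have exponential eluder dimension. Finding the optimal exponents, and handling stochastic multi-turn environments, remain open.

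\begin{thebibliography}{99}\small
\bibitem[Beskos et~al.(2006)]{beskos} A.~Beskos, O.~Papaspiliopoulos, G.~Roberts, and P.~Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B}, 2006.
\bibitem[Christiano et~al.(2017)]{christiano} P.~Christiano et~al. Deep reinforcement learning from human preferences. \emph{NeurIPS}, 2017.
\bibitem[Du et~al.(2019)]{dmq} S.~Du, Y.~Luo, R.~Wang, and H.~Zhang. Provably efficient Q-learning with function approximation via distribution shift error checking oracle. \emph{NeurIPS}, 2019.
\bibitem[Du et~al.(2020)]{dkwy} S.~Du, S.~Kakade, R.~Wang, and L.~Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
\bibitem[Dughmi et~al.(2017)]{dughmi} S.~Dughmi, J.~Hartline, R.~Kleinberg, and R.~Niazadeh. Bernoulli factories and black-box reductions in mechanism design. \emph{STOC}, 2017.
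\bibitem[Foster et~al.(2018)]{regcb} D.~Foster, A.~Agarwal, M.~Dud\'ik, H.~Luo, and R.~Schapire. Practical contextual bandits with regression oracles. \emph{ICML}, 2018.
\bibitem[Foster et~al.(2025)]{fmr} D.~Foster, Z.~Mhammedi, and D.~Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. arXiv:2503.07453, 2025.
\bibitem[Grigoriadis and Khachiyan(1995)]{gk} M.~Grigoriadis and L.~Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Oper. Res. Lett.}, 1995.
\bibitem[Hosseini et~al.(2026)]{hosseini} H.~Hosseini, D.~Mandal, and D.~Zhang. Inference-time Nash alignment. arXiv:2609.08082, 2026.
\bibitem[Huang et~al.(2025)]{chipo} A.~Huang et~al. Correcting the mythos of KL-regularization: Direct alignment without overoptimization via chi-squared preference optimization. \emph{ICLR}, 2025.
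\bibitem[Krishnamurthy et~al.(2017)]{coal} A.~Krishnamurthy, A.~Agarwal, T.-K.~Huang, H.~Daum\'e III, and J.~Langford. Active learning for cost-sensitive classification. \emph{ICML}, 2017.
\bibitem[Lee et~al.(2026)]{lee} J.~Lee, M.~Hong, K.-S.~Jun, C.~Yun, and S.-Y.~Yun. Provably efficient regularized online RLHF with generalized bilinear preferences. arXiv:2602.23116, 2026.
\bibitem[Li et~al.(2008)]{kwik} L.~Li, M.~Littman, and T.~Walsh. Knows what it knows: A framework for self-aware learning. \emph{ICML}, 2008.
\bibitem[McKelvey and Palfrey(1995)]{qre} R.~McKelvey and T.~Palfrey. Quantal response equilibria for normal form games. \emph{Games Econ. Behav.}, 1995.
\bibitem[Mhammedi et~al.(2024)]{resets} Z.~Mhammedi, D.~Foster, and A.~Rakhlin. The power of resets in online reinforcement learning. \emph{NeurIPS}, 2024.
\bibitem[Munos et~al.(2024)]{munos} R.~Munos et~al. Nash learning from human feedback. \emph{ICML}, 2024.
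\bibitem[Nan et~al.(2026)]{nan} T.~Nan, X.~Li, C.~Kroer, and T.~Lin. Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382, 2026.
\bibitem[Naor and Naor(1993)]{naor} J.~Naor and M.~Naor. Small-bias probability spaces: Efficient constructions and applications. \emph{SIAM J. Comput.}, 1993.
\bibitem[Nayak et~al.(2025)]{nayak} A.~Nayak et~al. Achieving logarithmic regret in KL-regularized zero-sum Markov games. Preprint, 2025.
\bibitem[Rege(2026)]{rege} A.~K.~Rege. The role of generator access in autoregressive post-training. arXiv:2604.04855, 2026.
\bibitem[Russo and Van~Roy(2013)]{russo} D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Sokota et~al.(2023)]{sokota} S.~Sokota et~al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. \emph{ICLR}, 2023.
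\bibitem[Turocy(2005)]{turocy} T.~Turocy. A dynamic homotopy interpretation of the logistic quantal response equilibrium correspondence. \emph{Games Econ. Behav.}, 2005.
\bibitem[Weisz et~al.(2021)]{weisz} G.~Weisz, P.~Amortila, and C.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.
\bibitem[Wu et~al.(2025)]{wu} D.~Wu, C.~Shi, J.~Yang, and C.~Shen. Greedy sampling is provably efficient for RLHF. \emph{NeurIPS}, 2025.
\bibitem[Xie et~al.(2025)]{xpo} T.~Xie et~al. Exploratory preference optimization: Harnessing implicit $Q^\star$-approximation for sample-efficient RLHF. \emph{ICLR}, 2025.
\bibitem[Ye et~al.(2024)]{ye} C.~Ye et~al. Online iterative reinforcement learning from human feedback with general preference model. \emph{NeurIPS}, 2024.
\bibitem[Yin et~al.(2022)]{yin} D.~Yin, B.~Hao, Y.~Abbasi-Yadkori, N.~Lazi\'c, and C.~Szepesv\'ari. Efficient local planning with linear function approximation. \emph{ALT}, 2022.
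\bibitem[Zhang et~al.(2025)]{inpo} Y.~Zhang et~al. Iterative Nash policy optimization: Aligning LLMs with general preferences via no-regret learning. \emph{ICLR}, 2025.
\bibitem[Zhang et~al.(2026)]{zcj} Y.~Zhang, C.~Chen, and N.~Jiang. Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738, 2026.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large Appendices}\end{center}

\section{Further related work}\label{app:related}

\paragraph{Exploration with resets.}
Predicting only where the data determine the answer is the principle of KWIK learning \citep{kwik}. Moving to an uncertain state met during a rollout is used by \citet{dmq}, \citet{yin}, \citet{resets} and \citet{fmr}. From the last of these we also take the idea that KL regularization limits error propagation along a response. \citet{rege} studies the power of access to chosen prefixes. Computing confidence ranges by adding a weighted artificial example goes back to \citet{coal} and \citet{regcb}.

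\paragraph{Equilibrium computation and sampling.}
The curve $\omega\mapsto\pi^\omega$ is the logit quantal response path \citep{qre}, which \citet{turocy} traces to solve known games. Iteration \eqref{eq:selfplay} combines magnetic mirror descent \citep{sokota} with the sampled opponents of \citet{gk}. Lemmas~\ref{lem:stable} and~\ref{lem:gap} use skew-symmetry and strong convexity in the manner of \citet{lee} and \citet{zcj}. Our sampler uses the Poisson estimator of an exponential \citep[see][]{beskos}. \citet{dughmi} study sampling from exponential weights given only noisy values. What we add is the use of single-prompt self-play to keep errors from passing between fitted policies, and the resulting threshold.

\paragraph{Lower bounds.}
Hiding one action among nearly orthogonal feature vectors is a standard device \citep{dkwy,weisz}. Our vectors come from a small-bias set in the sense of \citet{naor}.

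\section{Theoretical analysis}

\subsection{Problem setup}\label{app:setup}

We work at a fixed prompt unless stated otherwise. We treat $A$ as a skew-symmetric matrix and write $\osc(h):=\max h-\min h$. For a signed measure $v$ and distributions $p,q$,
\[
\langle v,Av\rangle=0,\qquad \|Av\|_\infty\le\tfrac12\|v\|_1,\qquad |\langle q-p,h\rangle|\le\tfrac12\|q-p\|_1\osc(h).
\]
We use Pinsker's inequality in the form $\|q-p\|_1^2\le2\KL(q\|p)$. If $p\propto qe^h$, then $|\log(p/q)|\le\osc(h)$, and Hoeffding's lemma gives
\begin{equation}\label{eq:hoeff}
\KL(q\|p)=\log\E_qe^h-\E_qh\le\osc(h)^2/8 .
\end{equation}
Equation \eqref{eq:fixed} has a solution by Brouwer's theorem. The next lemma, with $h=0$, shows that it is unique.

\begin{lemma}[Stability]\label{lem:stable}
Let $0\le\omega\le W$, $p\propto\pref\, e^{\omega Ap}$ and $q\propto\pref\, e^{\omega Aq+h}$. Then
\[
\|q-p\|_1\le\tfrac12\osc(h),\qquad \KL(p\|q)\le\tfrac14\osc(h)^2,\qquad \osc\big(\log(q/p)\big)\le W\osc(h).
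\]
Moreover, $|f^q-f^p|\le W\osc(h)$ at every pair.
\end{lemma}
\begin{proof}
Up to a constant, $\log(q/p)=\omega A(q-p)+h$. Hence
\[
\|q-p\|_1^2\le\KL(p\|q)+\KL(q\|p)=\langle q-p,h\rangle\le\tfrac12\|q-p\|_1\osc(h),
\]
which gives the first two bounds. Since $W\ge2$, we get $\osc(\log(q/p))\le\omega\|q-p\|_1+\osc(h)\le W\osc(h)$. Finally, in terms of marginal probabilities, $(f^q-f^p)(s,a)=\log\frac{q(sa)}{p(sa)}-\log\frac{q(so)}{p(so)}$. Both ratios lie between the minimum and the maximum of $q/p$.
\end{proof}

\begin{lemma}[Gap and divergence]\label{lem:gap}
Every policy satisfies $2\beta\,\KL(\pi\|\pi^\star)\le\gap(\pi)\le\KL(\pi\|\pi^\star)/\beta$.
\end{lemma}
\begin{proof}
The optimizations defining the gap separate over prompts, so consider one prompt and put $p=\pi^\star$. By \eqref{eq:fixed}, $\beta\KL(q\|\pref)=\beta\KL(q\|p)+A(q,p)+\text{const}$ for every $q$. By skew-symmetry,
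\[
\tfrac12\gap(\pi)=\max_qJ_\beta(q,\pi)-\tfrac12=\beta\KL(\pi\|p)+\max_q\big\{A(q-p,\pi-p)-\beta\KL(q\|p)\big\}.
\]
Taking $q=p$ gives the lower bound. With $r=\|q-p\|_1$, the expression in braces is at most
\[
\frac r2\|\pi-p\|_1-\frac\beta2r^2\le\frac{\|\pi-p\|_1^2}{8\beta}\le\frac{\KL(\pi\|p)}{4\beta}.
\]
The upper bound follows because $2\beta+1/(2\beta)\le1/\beta$.
\end{proof}

Both lower bounds use skew-symmetric matrices of the form
\[
[f,g](y,y'):=f(y)g(y')-g(y)f(y'),\qquad\text{for which}\qquad [f,g]\,\pi=f\,\E_\pi g-g\,\E_\pi f .
\]
They also use the following coupling. Run a learner on two games with the same internal randomness, and generate the answers from the same uniform variables. If no query of the first run is a pair on which the games differ, then the two runs coincide.

\subsection{Proof of Proposition~\ref{prop:endpoint}}\label{app:endpoint}

For $u\in\{\pm1\}^H$, let $\pi_u(y)\propto e^{\langle u,y\rangle}$. With $o=-1$, its logit at position $h$ is $2u_h$, so $\pi_u\in\Pi$. Let $S_u:=\{y:\langle u,y\rangle\ge H/2\}$. Under $\pi_u$, each token differs from that of $u$ with probability $1/(1+e^2)<1/8$. Markov's inequality gives $\pi_u(S_u)\ge1/2$. Define
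\[
r_u(y):=\beta\big(\langle u,y\rangle-\E_{y'\sim\pi_u}\langle u,y'\rangle\big),\qquad A_u:=[r_u,\one_{S_u}]/\pi_u(S_u).
\]
Since $|r_u|\le2\beta H=1/8$, we have $|A_u|\le1/2$, so $A_u$ is a valid game. Also $A_u\pi_u=r_u$, so $\pi_u$ solves \eqref{eq:fixed} at $\omega=W$.

Draw $u$ uniformly, and run the learner on the game $A=0$. Its queries and its output $\hat\pi$ are independent of $u$. By Hoeffding's inequality, a fixed response lies in $S_u$ with probability at most $e^{-H/8}=e^{-1/(128\beta)}$. Thus, with probability at least $3/4$, no queried response lies in $S_u$, and the run on $A_u$ is identical. Moreover,
\[
\KL(\hat\pi\|\pi_u)=\KL(\hat\pi\|\pref)+H\log\cosh1-\langle u,\E_{\hat\pi}y\rangle .
\]
The inner product exceeds $H/4$ with probability at most $e^{-H/32}\le1/4$, and $\log\cosh1>0.43$. With probability at least $1/2$, Lemma~\ref{lem:gap} therefore gives gap at least $2\beta\cdot0.18H>1/50$ in the game $A_u$. Some fixed $u$ attains this probability. \qed

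\subsection{Proofs of the efficiency guarantee for ANPO}\label{app:upper}

\subsubsection{Parameters and the sampling subroutine}\label{app:params}

Let $\ell:=C\log(KdH|\V|/(\beta\varepsilon\delta))$ for a large universal constant $C$. In particular, $\ell\ge\max\{16,\log|\V|\}$. Set $\alpha_k:=\beta/(10^4H\sqrt d)$ for $k<K$, and $\alpha_K:=\alpha$. The label accuracy and the prediction accuracy at stage $k$ are
\[
\xi_k:=\frac{\alpha_k}{2\sqrt d},\qquad \Delta_k:=41\alpha_k .
\]
These choices ensure that
\begin{equation}\label{eq:ineq}
\zeta\le\xi_k,\qquad 4H\Delta_k\le\beta,\qquad \tfrac12H\Delta_k^2\le\tfrac14\xi_k,\qquad H\Delta_K^2\le\beta\varepsilon .
\end{equation}
The remaining parameters are
\begin{gather*}
\eta_k:=\frac{\xi_k^2}{2^{10}W^4H\ell},\qquad T_k:=\Big\lceil\frac4{\eta_k}\log\frac{16W^2}{\xi_k}\Big\rceil,\qquad n_k:=\Big\lceil\frac{128W^2\ell}{\xi_k^2}\Big\rceil,\\
M:=\Big\lceil\frac{12BH\ell}{\beta\varepsilon}\Big\rceil,\qquad m:=\lceil W^2\ell\rceil,\qquad G:=4\Gamma+3,\qquad R:=\lceil e^{2G+4}\ell\rceil .
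\end{gather*}
The distribution $b_t$ in \eqref{eq:selfplay} is proportional to $\mu e^\psi$, where
\begin{equation}\label{eq:psi}
\psi=h+\omega A\nu,\qquad h=(1-\gamma_t)\log(\pref/\mu),\qquad \omega=\omega_k,\qquad\nu=\nu_t .
\end{equation}
The function $h$ can be evaluated, but $A\nu$ is available only through comparisons. Algorithm~\ref{alg:sample} draws $y_t$.

\begin{algorithm}[ht]
\caption{One self-play sample}\label{alg:sample}
\KwIn{$h$, $\omega$, $\nu$, and independent samples $y^0,\dots,y^R$ from $\mu$}
Set $\hat c\gets h(y^0)+\omega\cdot(\text{average of $m$ independent copies of }Z_\nu(y^0))$\;
\For{$i=1,\dots,R$}{
Draw $N\sim\mathrm{Poisson}(m)$. If $N>3m$, \textbf{return} $y^0$\;
Draw independent copies $Z_1,\dots,Z_N$ of $Z_\nu(y^i)$, and set $U\gets e^{h(y^i)}\prod_{j\le N}(1+\omega Z_j/m)$\;
With probability $\min\{1,Ue^{-\hat c-G-2}\}$, \textbf{return} $y^i$\;
}
\textbf{return} $y^0$\;
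\end{algorithm}

Call the datasets \emph{valid} if, for every $k$, each label in $D_k$ is within $\xi_k$ of $f_k^\star$, and the pairs of $D_k$ are $\alpha_k$-independent in their order of insertion. Since $\alpha_k\ge\alpha$, validity implies $|D_k|\le d$.

\subsubsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:linear}}

\paragraph{Proof strategy.}
Labels of accuracy $\xi_k$ give certified predictions of the worse accuracy $\Delta_k$ (Lemma~\ref{lem:test}). The main task is to recover accuracy $\xi_k$ in the next label (Lemma~\ref{lem:label}). Errors of the current policy enter that label only quadratically. Errors of the previous policy are removed by self-play (Lemmas~\ref{lem:sample} and~\ref{lem:selfplay}).

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each repetition of \textbf{Search} either lengthens $s$ or decreases $k$. An iteration of the main loop therefore executes \textbf{Search} at most $KH$ times. The datasets do not change during these executions, so the pair that is finally labeled is $k$-uncertain when it is added.

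The empty datasets are valid. Suppose that the datasets are valid at the start of an iteration. By Lemma~\ref{lem:test}, the added pair preserves independence. By Lemma~\ref{lem:label} and $T_k\le T_K$, its label has error above $\xi_k$ with conditional probability at most $12KHT_Ke^{-\ell}$.

Let $\varrho$ be the probability that a response from $\hat\pi_K$ to a random prompt has a prefix that is not $K$-certified. If $\varrho>\beta\varepsilon/(12BH)$, then \textbf{Check} returns with probability at most $e^{-M\varrho}\le e^{-\ell}$.

A union bound over the first $Kd+1$ iterations gives total failure probability at most $(Kd+1)(12KHT_K+1)e^{-\ell}$. This is at most $\delta$ for large $C$, because $T_K\le\ell\,(dH/(\beta\varepsilon))^{O(1)}$. Outside the failure event the datasets stay valid, so at most $Kd$ labels are added. The algorithm then stops within $Kd+1$ iterations, with $\varrho\le\beta\varepsilon/(12BH)$.

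At a $K$-certified prefix, Lemma~\ref{lem:test} and \eqref{eq:hoeff} bound the next-token KL divergence from $\hat\pi_K$ to $\pi^\star$ by $\Delta_K^2/2$. At any prefix it is at most $6B$, since $|\hat f_K-f_K^\star|\le3B$. The chain rule and \eqref{eq:ineq} give
\[
\KL(\hat\pi_K\|\pi^\star)\le\tfrac12H\Delta_K^2+6BH\varrho\le\beta\varepsilon .
\]
By Lemma~\ref{lem:gap}, $\gap(\hat\pi_K)\le\varepsilon$.

A label at stage $k$ costs at most $T_k(m+3mR)+2n_k=O(e^{8\Gamma}HW^6\ell^4/\xi_k^2)$ queries. We have $\xi_k^{-2}=O(d^2H^2W^2)$ for $k<K$, and $\xi_K^{-2}=O(d^2H^2W^2+dHW/\varepsilon)$. Summing over at most $d$ labels per stage gives the query bound. Each iteration generates at most $M+KH(2n_K+T_K(R+1))$ responses, and testing one response takes at most $2H|\V|$ oracle calls. This gives the computational bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
(i) By Lemma~\ref{lem:linear}, some $d=O(d_0\log(d_0BH/(\beta\varepsilon)))$ satisfies $\dim(\F,\alpha)\le d$. Each oracle call minimizes a convex quadratic with polynomially bounded coefficients over a ball, to inverse-polynomial accuracy. Projected gradient descent does this deterministically in polynomial time.

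(ii) We have $J_\beta(\pi,\hat\pi)\le\frac12+\frac\varepsilon2$ and $\beta\KL(\pi\|\pref)\le\beta H\log(1/p_0)\le\frac\varepsilon2$.

(iii) Run ANPO with accuracy $2^{-j}$ and failure probability $\delta/(2j^2)$, for $j=1,\dots,\lceil\log_2\tau\rceil$. Let $\pi_t$ be the most recent output, starting from $\pref$, whose gap is at most $1$. Each query of run $j$ contributes at most $2^{1-j}$. By (i), the whole run contributes $\widetilde O(d_0^3H^3\beta^{-10})$. The rounds after the last run contribute at most $1$ in total.

(iv) For each arriving prompt $x$, run the main loop with $\rho=\delta_x$, keeping the datasets. Validity does not depend on $\rho$. The proof above applies to the at most $Kd+J$ iterations, and at most $Kd$ of them make queries.
\end{proof}

\subsubsection{Auxiliary lemmas}

\begin{lemma}[Uncertainty test]\label{lem:test}
Suppose that the datasets are valid. If $z$ is not $k$-uncertain, then $|\hat f_k(z)-f_k^\star(z)|\le\Delta_k$. If $z$ is $k$-uncertain, then appending it to $D_k$ preserves $\alpha_k$-independence.
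\end{lemma}
\begin{proof}
Drop the index $k$. Validity gives $L(f^\circ)\le d(2\xi)^2=\alpha^2$, and so $L(\hat f)\le2\alpha^2$. Fix $\sigma$, write $g=g_\sigma$, and put $u_f:=\sigma(f(z)-\hat f(z))$. Then
\[
\frac\alpha B\Big[(f(z)-2\sigma B)^2-(\hat f(z)-2\sigma B)^2\Big]=-c_fu_f,\qquad c_f:=\frac\alpha B\big(4B-\sigma f(z)-\sigma\hat f(z)\big)\in[2\alpha,6\alpha].
\]
Near-optimality of $g$ in \eqref{eq:test} means that
\begin{equation}\label{eq:opt}
L(g)-c_gu_g\le L(f)-c_fu_f+\alpha^2\qquad\text{for all }f\in\F .
\end{equation}
If $|u_g|<13\alpha$, take $f=f^\circ$ to get $c_{f^\circ}u_{f^\circ}\le80\alpha^2$, and hence $u_{f^\circ}\le40\alpha$. When this holds for both signs, $|\hat f(z)-f^\star(z)|\le40\alpha+\zeta\le\Delta$.

If $|u_g|\ge13\alpha$, take $f=\hat f$ in \eqref{eq:opt} to get $L(g)\le3\alpha^2+6\alpha|u_g|$. Therefore
\[
\alpha^2+\sum_{(z',v)\in D}\big(g(z')-\hat f(z')\big)^2\le\alpha^2+2L(g)+2L(\hat f)\le11\alpha^2+12\alpha|u_g|\le u_g^2,
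\]
which is \eqref{eq:eluder}.
\end{proof}

\begin{lemma}[Sampling from comparisons]\label{lem:sample}
Let $0<\omega\le W$ and $\psi=h+\omega A\nu$, and suppose that $\osc(\psi)\le G$. The output of Algorithm~\ref{alg:sample} is within total variation distance $5e^{-\ell}$ of the distribution $b\propto\mu e^\psi$.
\end{lemma}
\begin{proof}
A Poisson variable of mean $m$ exceeds $3m$ with probability at most $e^{-m}$. Also $\log R\le8W+11+\log\ell\le m-\ell$, since $W\ge2$ and $\ell\ge16$. We may therefore remove the cap on $N$ at a cost of $e^{-\ell}$. By Hoeffding's inequality, $|\hat c-\psi(y^0)|\le1$ except with probability $2e^{-2\ell}$. Condition on such a value of $\hat c$. Then $|\psi(y)-\hat c|\le G+1$ for all $y$.

Fix a proposal $y$. All factors of $U$ are positive. For $q\ge1$, the Poisson generating function gives
\[
\E U^q=e^{qh(y)}\exp\Big(m\big(\E(1+\omega Z_1/m)^q-1\big)\Big).
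\]
In particular, $\E U=e^{\psi(y)}$. Now take $q=2\ell$. Then $|q\omega Z_1/m|\le1$, and $e^v\le1+v+v^2$ for $|v|\le1$, so
\[
\E U^q\le\exp\big(q\psi(y)+q^2\omega^2/(4m)\big)\le e^{q\psi(y)+\ell}.
\]
It follows that $\E\big[U\,\one\{U>e^{\psi(y)+1}\}\big]\le e^{\psi(y)+1-\ell}$. When $U\le e^{\psi(y)+1}$, the acceptance probability is not truncated at $1$. Hence $y$ is accepted with probability $w(y)e^{\psi(y)-\hat c-G-2}$ for some $w(y)\in[1-e^{1-\ell},1]$.

This probability is at least $e^{-2G-4}$, so all $R$ trials fail with probability at most $e^{-\ell}$. An accepted sample has law proportional to $bw$. That law is at least $(1-e^{1-\ell})b$ pointwise, so it is within $e^{1-\ell}$ of $b$. The four errors sum to at most $5e^{-\ell}$.
\end{proof}

The hypotheses of the next lemma do not involve $\xi_k$. This is why errors do not accumulate across checkpoints.

\begin{lemma}[Self-play]\label{lem:selfplay}
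Let $p=\pi^{\omega_k}$, and let $\mu$ satisfy
\[
\osc\big(\log(\mu/p)\big)\le2\Gamma+1,\qquad \KL(p\|\mu)\le\tfrac14(W/K+\beta)^2 .
\]
Run \eqref{eq:selfplay} with $\eta=\eta_k$, using Algorithm~\ref{alg:sample} with fresh samples from $\mu$ at each step. With probability at least $1-8T_ke^{-\ell}$,
\[
\omega_k\|A(\nu_{T_k}-p)\|_\infty\le\xi_k/8 .
\]
\end{lemma}
\begin{proof}
Drop the index $k$. We first study the exact process, in which $y_t$ has law $b_t$. Define
\[
e_0:=\log(\mu/p),\qquad u_t:=\omega A\big(\nu_t-(1-\gamma_t)p\big),\qquad e_t:=\gamma_te_0+u_t .
\]
Since $\pref\propto pe^{-\omega Ap}$, we have $b_t\propto pe^{e_t}$. Moreover,
\[
e_{t+1}=(1-\eta)e_t+\eta\omega A(\delta_{y_t}-p),
\]
and $u_t$ obeys the same recursion with $u_0=0$. By induction, $\osc(e_t)\le3W$ and $\osc(e_{t+1}-e_t)\le5\eta W$.

\emph{Step 1: divergence.} Let $\Lambda_t:=\KL(p\|b_t)=\log\E_pe^{e_t}-\E_pe_t$. Hoeffding's lemma under $b_t$ gives
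\[
\Lambda_{t+1}\le\Lambda_t+\langle b_t-p,e_{t+1}-e_t\rangle+4\eta^2W^2 .
\]
We have $\langle b_t-p,e_t\rangle=\KL(b_t\|p)+\KL(p\|b_t)\ge\Lambda_t$. Thus
\[
\Lambda_{t+1}\le(1-\eta)\Lambda_t+\eta X_t+4\eta^2W^2,\qquad X_t:=\omega\langle b_t-p,A(\delta_{y_t}-p)\rangle .
\]
Given the past, $X_t$ has mean zero by skew-symmetry. It lies in an interval of length at most $W\|b_t-p\|_1\le W\sqrt{2\Lambda_t}$. With $\theta:=2/(\eta W^2)$, Hoeffding's lemma yields
\[
\E\big[e^{\theta\Lambda_{t+1}}\mid y_0,\dots,y_{t-1}\big]\le\exp\big((1-\eta/2)\theta\Lambda_t+8\eta\big).
\]
By Jensen's inequality and induction, $\log\E e^{\theta\Lambda_t}\le(1-\eta/2)^t\theta\Lambda_0+16$. Apply Markov's inequality and use $\ell\ge16$. Except with probability $Te^{-\ell}$, all $t\le T$ satisfy $\Lambda_t\le(1-\eta/2)^t\Lambda_0+\eta W^2\ell$, and hence
\begin{equation}\label{eq:tv}
\|b_t-p\|_1\le(1-\eta/4)^t\sqrt{2\Lambda_0}+W\sqrt{2\eta\ell}.
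\end{equation}

\emph{Step 2: uniform control of payoffs.} Write
\[
u_t=\omega\eta\sum_{j<t}(1-\eta)^{t-1-j}A(b_j-p)+\omega\eta\sum_{j<t}(1-\eta)^{t-1-j}A(\delta_{y_j}-b_j).
\]
Summing a geometric series gives $\eta\sum_{j<t}(1-\eta)^{t-1-j}(1-\eta/4)^j\le\frac43(1-\eta/4)^t$. By \eqref{eq:tv} and the hypothesis on $\Lambda_0$, the first sum has sup norm at most
\[
\tfrac12(W^2/K+1)(1-\eta/4)^t+W^2\sqrt{\eta\ell}.
\]
For fixed $t$, each coordinate of the second sum is a sum of martingale differences whose squared range lengths total at most $W^2\eta$. By the Azuma--Hoeffding inequality, its absolute value exceeds $W\sqrt{\eta H\ell}$ with probability at most $2e^{-2H\ell}$. There are at most $|\V|^H\le e^{H\ell}$ coordinates. Also $2W^2\sqrt{\eta H\ell}=\xi/16$. Altogether, except with probability $3Te^{-\ell}$,
\begin{equation}\label{eq:sup}
\|u_t\|_\infty\le\tfrac12(W^2/K+1)(1-\eta/4)^t+\xi/16\qquad\text{for all }t\le T .
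\end{equation}
On this event, the choice of $T$ gives
\[
\omega\|A(\nu_T-p)\|_\infty\le\|u_T\|_\infty+\gamma_TW/2\le W^2(1-\eta/4)^T+\xi/16\le\xi/8 .
\]

\emph{Step 3: the implemented process.} We always have $\|u_t\|_\infty\le W$, so \eqref{eq:sup} implies $\|u_t\|_\infty\le\Gamma+1$. The function $\psi$ in \eqref{eq:psi} equals $u_t-(1-\gamma_t)e_0$ up to a constant. Whenever $\|u_t\|_\infty\le\Gamma+1$, we therefore have $\osc(\psi)\le4\Gamma+3=G$. Couple the exact and implemented processes step by step. While they agree and this bound holds, Lemma~\ref{lem:sample} makes their next samples agree except with probability $5e^{-\ell}$. The total failure probability is at most $3Te^{-\ell}+5Te^{-\ell}$.
\end{proof}

\begin{lemma}[Label accuracy]\label{lem:label}
Condition on the history before an execution of \textbf{Search} at stage $k$ and pair $(s,a)$, and suppose that the datasets are valid. The probability that this execution proceeds to \textbf{Label} and produces a label farther than $\xi_k$ from $f_k^\star(s,a)$ is at most $12T_ke^{-\ell}$.
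\end{lemma}
\begin{proof}
\emph{Step 1: an ideal execution.} For the analysis only, let $\mu_j$ be the policy that follows $\hat\pi_j$ at $j$-certified prefixes and $\pi^{\omega_j}$ at all other prefixes. Put $\mu_0=\pref$ and $\omega_0=0$. By Lemma~\ref{lem:test}, for $j\ge1$ the logits of $\mu_j$ are within $\Delta_j$ of $f_j^\star$ everywhere. From any starting point $s'$, \eqref{eq:hoeff} and the chain rule give
\begin{equation}\label{eq:hybrid}
\Big|\log\frac{\mu_j(y\mid s')}{\pi^{\omega_j}(y\mid s')}\Big|\le2H\Delta_j,\qquad \KL\big(\mu_j(\cdot\mid s')\,\|\,\pi^{\omega_j}(\cdot\mid s')\big)\le\tfrac12H\Delta_j^2 .
\end{equation}
The ideal execution uses $\mu_k,\mu_{k-1}$ in place of $\hat\pi_k,\hat\pi_{k-1}$ and always proceeds to \textbf{Label}. Couple each of its samples with the real one up to the first uncertified prefix at which a token is drawn. If the real execution proceeds to \textbf{Label}, there is no such prefix. In that case the two executions have the same samples and assign them the same probabilities. \textbf{Label} uses the policies only through these samples and probabilities, so with shared randomness the two labels agree. It suffices to bound the unconditional error probability of the ideal execution.

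\emph{Step 2: the opponent.} Let $p=\pi^{\omega_k}$, $q=\pi^{\omega_{k-1}}$ and $\mu=\mu_{k-1}$. We have $q\propto\pref\, e^{\omega_kAq+h}$ with $h=-(W/K)Aq$, and $\osc(h)\le W/K$. Lemma~\ref{lem:stable} gives
\[
\|q-p\|_1\le\frac W{2K},\qquad\KL(p\|q)\le\frac{W^2}{4K^2},\qquad\osc\big(\log(q/p)\big)\le\frac{W^2}K .
\]
By \eqref{eq:fixed}, the last oscillation is also at most $2W$, so it is at most $2\Gamma$. By \eqref{eq:hybrid} and \eqref{eq:ineq}, $\osc(\log(\mu/q))\le\beta$. Thus $\osc(\log(\mu/p))\le2\Gamma+1$, and
\[
\KL(p\|\mu)=\KL(p\|q)+\KL(q\|\mu)+\Big\langle q-p,\log\frac\mu q\Big\rangle\le\frac{W^2}{4K^2}+\frac{\beta^2}8+\frac{W\beta}{4K}\le\frac14\Big(\frac WK+\beta\Big)^2 .
\]
By Lemma~\ref{lem:selfplay}, $\omega_k\|A(\nu-p)\|_\infty\le\xi_k/8$ except with probability $8T_ke^{-\ell}$. Condition on such a $\nu$. In the ideal execution, the completions are independent of it.

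\emph{Step 3: the values.} Let $V(s'):=\log\E_{y\sim\pref(\cdot\mid s')}e^{\omega_kA(y,p)}$. By \eqref{eq:fixed},
\[
p(y\mid s')=\pref(y\mid s')\,e^{\omega_kA(y,p)-V(s')},\qquad f_k^\star(s,a)=V(sa)-V(so).
\]
Each summand of \eqref{eq:value} therefore equals
\[
V(s')-\log\frac{\mu_k(y^i\mid s')}{p(y^i\mid s')}+\omega_k\big(Z_\nu(y^i)-A(y^i,p)\big).
\]
It is within $2W$ of $V(s')$. Its mean is within $\xi_k/8$ of $V(s')-\KL(\mu_k(\cdot\mid s')\|p(\cdot\mid s'))$. By \eqref{eq:hybrid} and \eqref{eq:ineq}, this divergence lies in $[0,\xi_k/4]$. The mean of the label is thus within $\xi_k/2$ of $f_k^\star(s,a)$.

By Hoeffding's inequality, each of the two averages is within $\xi_k/4$ of its mean, except with probability $2\exp(-n_k\xi_k^2/(128W^2))\le2e^{-\ell}$. The total failure probability is at most $(8T_k+4)e^{-\ell}\le12T_ke^{-\ell}$.
\end{proof}

\begin{lemma}\label{lem:linear}
A linear head satisfies $\dim(\F,\alpha)=O(d_0\log(2+B/\alpha))$.
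\end{lemma}
\begin{proof}
This is the usual determinant argument. Let $z_1,\dots,z_n$ be $\alpha$-independent, and put $\Sigma_i:=\frac{\alpha^2}{4B^2}I+\sum_{j<i}\phi(z_j)\phi(z_j)^\top$. By \eqref{eq:eluder}, some nonzero $v$ with $\|v\|_2\le2B$ satisfies $\langle v,\phi(z_i)\rangle^2\ge v^\top\Sigma_iv$. Hence $\phi(z_i)^\top\Sigma_i^{-1}\phi(z_i)\ge1$, and $\det\Sigma_{i+1}\ge2\det\Sigma_i$. Bounding the determinant by the trace gives $2^n\le(1+4B^2n/(\alpha^2d_0))^{d_0}$, which implies the claim.
\end{proof}

\subsection{Proof of the lower bound (Theorem~\ref{thm:lower})}\label{app:lower}

\paragraph{Proof strategy.}
A response has four tokens. The mean of the first becomes positive only when $\omega$ is very close to $W$. This switches on the second token, which biases the third, which in turn raises the logit of one hidden value $u$ of the fourth. Once $u$ has noticeable mass, comparisons with it make the logits of all other values exactly linear. At earlier checkpoints the fourth token is almost uniform.

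\subsubsection{Construction}

Put
\[
c:=\frac1{32},\qquad g:=\frac\Gamma W=\min\Big\{\frac WK,1\Big\},\qquad \kappa:=\frac g{4W}=\frac{\Gamma}{4W^2}.
\]
Let $N=2^n$ be the largest power of two not exceeding $e^{c^2\Gamma/64}$. For large $C_0$ we have $\Gamma>4$, $N\ge W^{100}$ and $N\ge e^{c^2\Gamma/128}$. In particular, $N\kappa\ge8$.

\paragraph{Features.}
Draw $r:=\lceil8\kappa^{-2}\log(4N)\rceil$ independent uniform nonzero vectors $w_i\in\mathbb F_2^n$. For $v\in\mathbb F_2^n$, let $\varphi(v):=r^{-1/2}((-1)^{w_i\cdot v})_{i\le r}$. These are unit vectors, they sum to zero, and $\langle\varphi(v),\varphi(u)\rangle$ depends only on $u+v$. For $u\ne v$, this inner product has mean $-1/(N-1)$, whose magnitude is at most $\kappa/2$. By Hoeffding's inequality and a union bound, we can fix the $w_i$ so that
\[
|\langle\varphi(v),\varphi(u)\rangle|\le\kappa\qquad\text{for all }u\ne v .
\]
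Responses are tuples $(a_1,a_2,a_3,a_4)\in\{\pm1\}\times\{0,1\}\times\{\pm1\}\times\mathbb F_2^n$. The linear head has one coordinate for each of the first three positions. At the fourth position it has the features $(\varphi(a_4)-\varphi(0))/2$, with $o=0$. Its dimension is $r+3=O(W^4)$.

\paragraph{Parameters.}
For a hidden $u\in\mathbb F_2^n$, define the functions
\[
I_u:=\one\{a_4=u\},\qquad F_u:=\langle\varphi(a_4),\varphi(u)\rangle-I_u,
\]
so that $|F_u|\le\kappa$. Let $q_u(v)\propto\exp(L\langle\varphi(v),\varphi(u)\rangle)$. The mass $q_u(u)$ is $1/N\le\kappa$ at $L=0$, and is at least $1/2$ at $L=2\log N$. We can therefore fix $L\in[0,2\log N]$ with $q_u(u)=\kappa$. Note that $L\le c^2\Gamma/32$. Let $\bar F:=\E_{q_u}F_u\in[-\kappa,\kappa]$. By translation invariance, $L$ and $\bar F$ are the same for all $u$. Define
\[
m_1:=\tanh\frac{cg}4,\qquad m_3:=\frac L{cW}\Big(1+\frac{\bar F}\kappa\Big),\qquad m_2:=\kappa+\frac{\artanh m_3}{cW}.
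\]
Using $\tanh v\ge v/2$ and $\artanh v\le2v$ on $[0,1/2]$, we obtain
\begin{equation}\label{eq:means}
m_1\ge\frac{cg}8,\qquad 0\le m_3\le\frac{2L}{cW}\le\frac{cg}{16},\qquad 0<m_2\le\frac{3g}{8W}<\frac12 .
\end{equation}

\paragraph{Reference policy and games.}
Let $\pref\propto\exp(h_1a_1+h_2a_2)$, where
\[
h_1:=\frac{cg}4-cW(1-m_2),\qquad h_2:=\log\frac{m_2}{1-m_2}-cW(m_1-m_3).
\]
This policy does not depend on $u$. By \eqref{eq:means}, $h_2\le-c^2\Gamma/16\le-\log N$. With $c':=L/(W\kappa)\le W$, define
\[
A_{\rm null}:=c\big([a_1,1]+[a_2,a_1]+[a_3,a_2]\big),\qquad A_u:=A_{\rm null}+c\,[I_u,a_3]+c'\,[F_u,I_u].
\]
The four terms with coefficient $c$ total at most $1/4$ in absolute value. The last term is at most $c'\kappa=L/W\le1/4$. Both games are therefore valid. They agree unless one of the two responses has $a_4=u$.

For any policy $\pi$, writing $\E$ for $\E_\pi$, we have up to an additive constant
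\begin{equation}\label{eq:field}
\begin{split}
A_u\pi={}&c(1-\E a_2)\,a_1+c(\E a_1-\E a_3)\,a_2+c(\E a_2-\E I_u)\,a_3\\
&+(c\,\E a_3-c'\,\E F_u)\,I_u+c'(\E I_u)\,F_u .
\end{split}
\end{equation}

\subsubsection{Realizability}

\paragraph{The last checkpoint.}
Let $\pi_u$ have independent tokens, with $\E a_i=m_i$ for $i\le3$ and $a_4\sim q_u$. By \eqref{eq:field} and the definitions above,
\[
\pref\,e^{WA_u\pi_u}\propto\exp\Big(\frac{cg}4\,a_1+a_2\log\frac{m_2}{1-m_2}+a_3\artanh m_3+L(I_u+F_u)\Big)\propto\pi_u .
\]
Hence $\pi^\star=\pi_u$. Its logits are exactly linear, with parameter
\[
\big(2cW(1-m_2),\ cW(m_1-m_3),\ 2\artanh m_3,\ 2L\varphi(u)\big),
\]
whose norm is at most $W$.

\paragraph{The earlier checkpoints.}
These have $\omega\le W-g$. For any such $\omega\ge0$, put $m_1':=\tanh(h_1+c\omega)$, and let
\[
q\propto\pref\exp(c\omega a_1+c\omega m_1'a_2).
\]
Then $q\in\Pi$, and $\E_qa_1=m_1'$. By \eqref{eq:means}, $h_1+c\omega\le cg(\frac14+\frac38-1)<0$. Thus $m_1'<0$, and $m_2':=\E_qa_2\le e^{h_2}\le1/N$. The last two tokens are uniform under $q$, so $\E_qa_3=0$, $\E_qI_u=1/N$ and $\E_qF_u=-1/N$. By \eqref{eq:field}, $q\propto\pref\, e^{\omega A_uq+h}$, where
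\[
h=\omega\Big(c\,m_2'a_1-c\big(m_2'-\tfrac1N\big)a_3-\tfrac{c'}N(I_u+F_u)\Big),\qquad \osc(h)\le\frac{W(4c+2W)}N\le\frac{3W^2}N .
\]
By Lemma~\ref{lem:stable}, Assumption~\ref{ass:main} holds with $\zeta=3W^3/N\le N^{-1/2}\le e^{-c_0\Gamma}$, where $c_0:=c^2/256$.

For $\varepsilon=\beta^5$, Lemma~\ref{lem:linear} lets us take $d=O(W^4\log W)$. The tolerance $\alpha/(2\sqrt d)$ in Theorem~\ref{thm:upper} is then $\Omega(W^{-6})$. Since $\zeta\le W^{-c_0C_0}$ and $W\ge2$, this tolerance is met for large $C_0$. This proves (i).

\subsubsection{Indistinguishability}

Draw $u$ uniformly, and run the learner on $A_{\rm null}$. Its queries and its output $\hat\pi$ are independent of $u$. It makes at most $e^{c_0\Gamma}\le\sqrt N\le N/8$ queries. With probability at least $3/4$, none of them contains a response with $a_4=u$, and then the run on $A_u$ is identical.

The average of $\hat\pi(a_4=u)$ over $u$ is $1/N$. By Markov's inequality, this mass exceeds $\kappa/2$ with probability at most $2/(N\kappa)\le1/4$. On the other hand, $\pi_u(a_4=u)=\kappa$. With probability at least $1/2$, the output on $A_u$ therefore satisfies $\|\hat\pi-\pi_u\|_1\ge\kappa$. Lemma~\ref{lem:gap} and Pinsker's inequality then give
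\[
\gap(\hat\pi)\ge\beta\kappa^2=\Gamma^2\beta^5/16>\beta^5 .
\]
Some fixed $u$ attains this probability, which proves (ii). \qed

\subsection{Sequence-level complexity of a linear head}

We justify the claim about ENPO made in the introduction. Its regret bound contains the factor $\sqrt{\mathrm{SEC}\cdot\lambda T}$, where $\lambda\ge1$ and
\[
\mathrm{SEC}=\sup\sum_{t=1}^T\frac{\big(\E_{y\sim\pi_{t-1},y'\sim\hat\pi_t}\psi_t\big)^2}{\lambda\vee\sum_{j=1}^{t-1}\E_{y\sim\pi_{j-1},y'\sim\hat\pi_j}\psi_t^2}.
\]
The supremum is over policies in $\Pi$ and functions $\psi_t(y,y')=r_t(y)-r_t(y')$, where $r_t$ is the log-ratio of two policies in $\Pi$ \citep{nan}.

\begin{proposition}\label{prop:sec}
For all large $n$, there is a linear head with $|\V|=2$, $H=n+1$, $d_0=2n+1$ and $B=O(n^{3/2})$ such that $\sqrt{\mathrm{SEC}\cdot\lambda T}\ge nT/2$ whenever $\lambda\ge1$ and $T+1\le e^{n/16}$.
\end{proposition}
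\begin{proof}
Take $\V=\{\pm1\}$, $o=-1$ and a uniform reference. The first $n$ logits are free constants. The last logit is an affine function of the first $n$ tokens $v$. For $u\in\{\pm1\}^n$, let $\mu_u$ have logits $nu_1,\dots,nu_n,-n$. It outputs $(u,-1)$ except with probability at most $(n+1)e^{-n}$. Let $\mu_u'$ differ only in its last logit, which is $4\langle u,v\rangle-3n$.

The function $r_u=\log(\mu_u/\mu_u')$ satisfies $|r_u|\le6n$ and $r_u(u,-1)=n$. Also $|r_u(v,-1)|\le e^{-n}$ whenever $\langle u,v\rangle\le n/2$. By Hoeffding's inequality and a union bound, there are $u_0,\dots,u_T$ with all pairwise inner products at most $n/2$. Choose $\pi_{t-1}=\mu_{u_0}$, $\hat\pi_t=\mu_{u_t}$ and $r_t=r_{u_t}$. For large $n$, each numerator is at least $n^2/4$. Each sum in a denominator is $O(Tn^3e^{-n})$, hence at most $1$. Therefore $\mathrm{SEC}\ge Tn^2/(4\lambda)$.
\end{proof}

\end{document}
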